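# Minimax Estimation and Variable Selection for the Spatial Durbin Model When the Lags Are Observed but the Weights Are Not

Claude

*Autonomous unpublished manuscript*

**Abstract:** The exponential squared loss method for the spatial Durbin model reads only the table of values $(X,WX,Y,WY)$ and ignores the endogeneity of $WY$. We study how well any method can do with this table when $W$ is unknown. We assume nonnegative weights with zero diagonal and a bounded spatial multiplier, $0\le\rho<1$, a fixed number of covariates, and i.i.d. covariates and errors with bounded fourth moments. If $\pi=\rho\beta+\delta\neq0$, then $\rho$ is the smallest root of an explicit quadratic built from the second moments of the table. With $n$ rows and $k$ effective neighbors per site, put $u=\sqrt{k/n}$. For $u\le\bar\rho\le1/2$ and $\pi_0\le1$, the minimax error for $\rho$ over $\rho\le\bar\rho$, $|\pi|\ge\pi_0$ has exact order $u+\bar\rho\min(1,u/\pi_0)$. The upper bound holds for any fixed set of listed sites. The lower bound uses samples that omit the neighbors of the listed sites. When $\pi=0$, different values of $\rho$ can give the same row distribution. Nevertheless, the nonzero coefficients can be selected consistently whenever they are much larger than $u$, whatever the value of $\pi$.

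**Keywords:** spatial Durbin model; endogeneity; unknown weight matrix; minimax lower bound; variable selection

## 1. Introduction

The spatial Durbin model (SDM), $Y=\rho WY+X\beta+WX\delta+\varepsilon$, lets each response depend on the responses and covariates of neighboring sites. It is a basic model of spatial econometrics (Anselin, 1988 [1]) and is known in the study of peer effects as the linear-in-means model. The weight matrix $W$ is often the least available part of the data. A survey may record each respondent's values and the averages over that respondent's neighbors without saying who the neighbors are.

Wang et al. (2013) [2] introduced variable selection with the exponential squared loss, and Song et al. (2021) [3] applied it to spatial autoregression. Liu, Song and Cheng (2023) [4] extended it to the SDM. They form the columns $WY$ and $WX$, treat both as ordinary regressors, and explicitly set endogeneity aside. Once these columns are formed, their objective makes no further use of $W$. It is a function of the *table* $(X,WX,Y,WY)$.

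Least squares on this table is generally inconsistent (Ord, 1975 [5]; Lee, 2002 [6]), and the standard remedies use $W$ again. Lee (2004) [7] uses the determinant of $I-\rho W$. Bramoullé, Djebbari and Fortin (2009) [8] use the instrument $W^2X$ under the condition $\rho\beta+\delta\ne0$. Graham (2008) [9] and Rose (2017) [10] use variance restrictions on known groups or networks. Jin and Lee (2012) [11] obtain $\rho$ as a root of a quadratic moment equation involving $W$. Mutis, Beyaztas and Shang (2026) [12] correct a redescending score in a model with known weights.

Other work replaces $W$ with different information. Lewbel, Qu and Tang (2023) [13] use many small groups, de Paula, Rasul and Souza (2025) [14] use panel data, and Boucher and Houndetoungan (2025) [15] use a consistent estimate of the distribution of the network.

The closest results concern i.i.d. covariates and a known network. Hayes and Levin (2024) [16] give lower bounds of order $1/\|W\|_F$. Wang and Jadbabaie (2025) [17] compute the limiting bias of least squares and remark that it is unclear whether this bias can be corrected. We show that, for $\rho\ge0$ and $\rho\beta+\delta\neq0$, it can be corrected from the table alone. To our knowledge, this has not been shown before.

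Our contributions, under Assumptions 1–4 below, are as follows.

1. We identify $\rho,\beta,\delta$ from the second moments of the table whenever $\pi=\rho\beta+\delta\ne0$. The resulting estimator has a closed form. In contrast, the objective of [4] has no consistent local minimizer when $\rho>0$, the links are reciprocated, and the degree and limiting loss parameter are fixed.
2. We prove matching upper and lower bounds for $\rho$, up to constants, in the sample size, the degree, and the sizes of $\rho$ and $\pi$. The minimax risk is taken over all networks and all sets of listed sites. The lower bound applies to every estimator, so it covers every loss, penalty and tuning rule.
3. We give a selection rule that recovers the supports of $\beta$ and $\delta$ when their nonzero entries are much larger than $\sqrt{k/n}$. This threshold is optimal for $\delta$. The rule also works at $\pi=0$, where the coefficients themselves need not be identified.

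Section 2 presents the model, the estimator and the theorems. Section 3 gives the algorithm, Section 4 works out an example, and Section 5 concludes. The proofs are in the appendices.

## 2. Variable Selection and Estimation

### 2.1. Spatial Durbin Model

There are $N$ sites and $p$ covariates, with $p$ fixed. The model is

$$Y=\rho WY+X\beta+WX\delta+\varepsilon. \tag{1}$$

Write

$$Z=WY,\quad \pi=\rho\beta+\delta,\quad R=(I-\rho W)^{-1},\quad G=WR,\quad M=WG.$$

Since $R=I+\rho G$ and $G=W+\rho M$, we have

$$Y=X\beta+GX\pi+R\varepsilon,\qquad Z=WX\beta+MX\pi+G\varepsilon. \tag{2}$$

The case $\pi=0$ is the common factor restriction (Burridge, 1981 [18]).

Let $S$ be a fixed set of $n$ sites. The data are the rows $(X_i,(WX)_i,Y_i,Z_i)$, $i\in S$, and $W$ is unknown. The table is *complete* if $n=N$, as in [4]. For a matrix $L$ and random vectors $f,f'$, put

$$\tau(L)=\frac1n\sum_{i\in S}L_{ii},\qquad \langle f,f'\rangle=\frac1n\sum_{i\in S}E f_if'_i .$$

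We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

### 2.2. Variable Selection Method for SDM

With $\phi_\gamma(t)=1-\exp(-t^2/\gamma)$, the method of [4] minimizes

$$\mathcal L(r,b,b')=\frac1n\sum_{i\in S}\phi_\gamma\big(Y_i-rZ_i-X_ib-(WX)_ib'\big)+\operatorname{pen}(b,b'). \tag{3}$$

Its difficulty is feedback. By (2), a site's own error returns to its own lag $Z_i$ with coefficient $G_{ii}$. Its own covariates return with coefficient $M_{ii}\pi$. When $W$ has zero diagonal,

$$G_{ii}=\rho M_{ii}.$$

Hence the feedback of the covariates, which is visible in the table, measures the feedback of the error.

To use this, project $Y$ and $Z$ on the columns of $(X,WX)$ in the inner product $\langle\cdot,\cdot\rangle$:

$$Y=Xa_Y+WXb_Y+U,\qquad Z=Xa_Z+WXb_Z+V.$$

Let $s_{UU},s_{UV},s_{VV}$ be the inner products of the residuals. For a trial value $r$, define

$$\beta(r)=a_Y-ra_Z,\qquad \delta(r)=b_Y-rb_Z,$$

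$$s_1(r)=s_{UV}-rs_{VV},\qquad s_2(r)=s_{UU}-2rs_{UV}+r^2s_{VV},$$

$$F(r)=\{r\beta(r)+\delta(r)\}\,s_1(r)-r\,s_2(r)\,a_Z,\qquad q(r)=b_Y^TF(r). \tag{4}$$

The cubic terms cancel, so $q$ has degree at most two.

Hats denote the same quantities computed from sample moments. Let $\hat\rho_{LS}$ be the point of $[0,1]$ nearest to the least squares value $\hat s_{UV}/\hat s_{VV}$. Our estimator is

$$\hat\rho=\min\Big(\{r\in[0,\hat\rho_{LS}]:\hat q(r)\le0\}\cup\{\hat\rho_{LS}\}\Big),\qquad \hat\beta=\hat\beta(\hat\rho),\quad \hat\delta=\hat\delta(\hat\rho). \tag{5}$$

If the sample regressions are undefined or $\hat s_{VV}=0$, all estimates are set to zero.

For selection, take a threshold $\lambda$, let $u$ be as in Assumption 2 below, and put

$$\hat r=\begin{cases}\hat\rho,&|\hat b_Y|>\sqrt{\lambda u},\\ \hat\rho_{LS},&\text{otherwise.}\end{cases} \tag{6}$$

We select the entries of $\hat\beta(\hat r)$ and $\hat\delta(\hat r)$ whose absolute values exceed $\lambda$.

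### 2.3. Identification and Large Sample Properties

Fix $K\ge10$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $K$ and $p$ unless stated otherwise.

**Assumption 1.** *$W$ has nonnegative entries, zero diagonal and row sums at most one. Also, $0\le\rho<1$ and $\|G\|\le K$.*

**Assumption 2.** *For an integer $k\ge1$, the number $w=\tau(WW^T)$ satisfies $1/(Kk)\le w\le1/k$, and $\tau(W^TW)\le K/k$. We put $u=\sqrt{k/n}$.*

**Assumption 3.** *The rows of $X$ are i.i.d. with mean zero and covariance $\Sigma\succeq I/K$. The errors are i.i.d., independent of $X$, with mean zero and variance $\sigma^2\ge1/K$. All entries of $X$ and $\varepsilon$ have fourth moments at most $K$.*

**Assumption 4.** *$|\beta|\le K$ and $|\delta|\le K$.*

The number $k$ is the effective number of neighbors. For example, a row-normalized circular band matrix with $k$ neighbors per site satisfies Assumptions 1 and 2 when $\rho\le1-1/K$.

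We first record that the exponential squared loss does not remove the classical simultaneity bias.

**Proposition 1.** *Fix $k$, the laws of $X_1$ and $\varepsilon_1$, and $\theta=(\rho,\beta,\delta)$ with $\rho>0$. Let $n\to\infty$ under Assumptions 1–4, with $\liminf\tau(W^2)>0$ and $\gamma_n\to\gamma_0\in(0,\infty)$ in probability. There is a fixed ball around $\theta$ that, with probability tending to one, contains no local minimizer of (3), whatever the penalty.*

The proofs of Theorems 1 and 2 in [4] are written for a reduced-form residual. Proposition 1 shows that their consistency conclusion does not hold for the objective (3).

**Theorem 1 (Identification).** *Suppose that Assumptions 1–4 hold. There are numbers $A\ge\sigma^2w$, $B\ge0$ and $\eta\ge0$ such that*

$$F(r)=\pi\,(\rho-r)\{A-B(r-\rho)\},\qquad b_Y=(1+\rho\eta)\pi. \tag{7}$$

*If $\pi\ne0$, then $\rho$ is the smallest real root of $q$, and $\beta=\beta(\rho)$, $\delta=\delta(\rho)$.*

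The matrices $I,W,W^2$ need not be linearly independent. Below, $\min(1,x/0)$ means $1$.

**Theorem 2 (Upper Bound).** *Under Assumptions 1–4,*

$$\big(E|\hat\rho-\rho|^2\big)^{1/2}\le C\Big\{u+\rho\min\Big(1,\frac{u}{|\pi|}\Big)\Big\}.$$

*The same bound holds for $\hat\beta-\beta$ and $\hat\delta-\delta$ with the expectation restricted to an event of probability at least $1-Cu^2$.*

**Theorem 3 (Selection).** *Suppose that Assumptions 1–4 hold and $u\le\lambda\le1$. If every nonzero entry of $\beta$ and $\delta$ has absolute value at least $3\lambda$, then rule (6) selects exactly the nonzero entries with probability at least $1-Cu/\lambda$.*

Theorem 3 has no condition on $\pi$. For fixed $k$ and fixed coefficients, one may take $\lambda=n^{-1/2}\log n$.

### 2.4. Lower Bounds

For given $n$ and $k$, let $\mathcal M(\bar\rho,\pi_0)$ consist of all models, with any $N$ and any $S$ of size $n$, that satisfy Assumptions 1–4 and have $\rho\le\bar\rho$ and $|\pi|\ge\pi_0$.

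**Theorem 4 (Minimax Rate).** *Let $u\le\bar\rho\le1/2$ and $0\le\pi_0\le1$.*

*(i) With the infimum over all estimators $T$ based on the table,*

$$c\Big\{u+\bar\rho\min\Big(1,\frac u{\pi_0}\Big)\Big\}\le\inf_T\sup_{\mathcal M(\bar\rho,\pi_0)}E|T-\rho|\le C\Big\{u+\bar\rho\min\Big(1,\frac u{\pi_0}\Big)\Big\}.$$

*The lower bound already holds for Gaussian data and doubly stochastic $W$ whose nonzero entries have order $1/k$. When $\bar\rho=1/2$, we may also require $W$ to be symmetric.*

*(ii) There are two such Gaussian models with the same known $W$, one with $\delta=0$ and one with $\delta=(cu,0,\dots,0)^T$, such that every test between them errs with probability at least $3/8$ under one of them.*

The term $u$ is the familiar known-network rate [7,16,17]. The new term is $\bar\rho\min(1,u/\pi_0)$. The estimator (5) attains the whole bound without knowing $k$, $\bar\rho$ or $\pi_0$.

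**Corollary 1.** *For every $k$ and every $\beta$ with $|\beta|\le K$, there are two Gaussian models satisfying Assumptions 1–4, with symmetric doubly stochastic weights, such that*

$$\rho\ne\rho',\qquad \delta=-\rho\beta,\qquad\delta'=-\rho'\beta,$$

*and all rows in both models have the same law. The networks can be taken arbitrarily large. For their complete tables, the empirical average of any integrable function of a row has the same limit under both models.*

Thus, even for a complete table, no estimator that depends continuously on the empirical distribution of the rows is consistent throughout the common factor model.

## 3. Algorithm for Model Solving

**Algorithm 1: Estimation and selection from the table**

1. Regress $Y$ and $Z$ on $(X,WX)$ and compute the three residual moments.
2. Form the quadratic $\hat q$ in (4) and compute (5) from its roots.
3. Choose $\hat r$ by (6) and threshold $\hat\beta(\hat r)$ and $\hat\delta(\hat r)$ at $\lambda$.

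The cost is $O(np^2+p^3)$ arithmetic operations, and no iteration is needed.

If $W$ has unit row sums, an intercept and a nonzero covariate mean only add constants to the columns. Centering the columns removes them, and Theorems 2 and 3 remain valid for $k\le n$; see the end of Appendix B.

## 4. Example

Let the sites form disjoint pairs, each site giving weight one to its partner. Then $W^2X=X$ is not a usable instrument. Take $p=1$, standard Gaussian $X$ and $\varepsilon$, and $(\rho,\beta,\delta)=(1/2,3,0)$. Formula (2) gives

$$a_Y=4,\quad b_Y=2,\quad a_Z=2,\quad b_Z=4,\quad s_{UU}=s_{VV}=\tfrac{20}9,\quad s_{UV}=\tfrac{16}9.$$

A centered Gaussian residual with variance $x$ has expected loss $1-(1+2x/\gamma)^{-1/2}$, which increases with $x$. For every $\gamma$, the unpenalized population version of (3) is therefore minimized at the least squares value $(0.8,\,2.4,\,-1.2)$. It reports a large effect of $WX$ although there is none.

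In contrast, (4) gives

$$F(r)=\tfrac{32}{9}\big(r-\tfrac12\big)(r-2).$$

The smaller root returns $(1/2,3,0)$ exactly.

## 5. Conclusions

Under Assumptions 1–4, the table used in [4] contains enough information to correct endogeneity when $\pi\ne0$. Near $\pi=0$, the worst-case error grows by exactly the amount in Theorem 4. Selection remains possible at $\pi=0$, although consistent estimation of the selected coefficients may not be.

The results have two limits. First, the new term in the lower bound is proved with samples that omit neighbors. For complete tables we prove the upper bounds and Corollary 1, but no matching bound for all estimators; exact values in a complete table can sometimes reveal the links. Second, our estimator allows contaminated errors with bounded fourth moments, but it is not designed for arbitrary replacement of rows.

## Appendix A. Proof of Theorem 1

Put

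$$\kappa=\tau(M),\qquad \eta=\tau(MW^T)/w,\qquad g=\tau(G)=\rho\kappa,\qquad v=s_{VV}.$$

The Neumann series shows that $M\ge W^2$ and $G\ge W$ entrywise. In particular, $\kappa,\eta\ge0$.

Because $\tau(W)=0$, the Gram matrix of $(X,WX)$ is $\operatorname{diag}(\Sigma,w\Sigma)$. By (2),

$$a_Z=\kappa\pi,\qquad b_Z=\beta+\eta\pi,\qquad V=(M-\kappa I-\eta W)X\pi+G\varepsilon.$$

By (1),

$$a_Y=\beta+g\pi,\qquad b_Y=(1+\rho\eta)\pi,\qquad U=\rho V+\varepsilon.$$

Hence $\langle\varepsilon,V\rangle=\sigma^2g$. Separating the diagonal of $G$ and applying Jensen's inequality gives

$$v\ge\sigma^2\tau(GG^T)\ge\sigma^2(g^2+w). \tag{A1}$$

Write $d=r-\rho$. Then

$$\beta(r)=\beta-d\kappa\pi,\qquad \delta(r)=\delta-d(\beta+\eta\pi), \tag{A2}$$

$$r\beta(r)+\delta(r)=\{1-d(g+\eta)-d^2\kappa\}\pi,$$

$$s_1(r)=\sigma^2g-dv,\qquad s_2(r)=\sigma^2-2d\sigma^2g+d^2v,\qquad ra_Z=(g+d\kappa)\pi.$$

Therefore $F(r)$ equals $\pi$ times

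$$\{1-d(g+\eta)-d^2\kappa\}(\sigma^2g-dv)-(g+d\kappa)(\sigma^2-2d\sigma^2g+d^2v).$$

The constant and cubic terms vanish. What remains is $-Ad+Bd^2$, where

$$A=v-\sigma^2g^2+\sigma^2\kappa(1+\rho\eta),\qquad B=v\eta+\sigma^2\kappa g. \tag{A3}$$

By (A1), $A\ge\sigma^2w>0$. Also $B\ge0$. If $\pi\neq0$, the roots of $q$ are $\rho$ and, when $B>0$, the larger number $\rho+A/B$. Equation (A2) at $d=0$ completes the proof. ∎

**Remark.** For identification, only one covariate needs to be independent across sites. Suppose that column $j$ of $X$ has i.i.d. centered entries with positive variance and is independent of the other columns. Let those columns be arbitrary square-integrable exogenous vectors. Column $j$ and its lag are then orthogonal to all linear functions of the other columns. The formulas for $s_1,s_2$, inequality (A1), and the $j$th coordinates of the other formulas are unchanged. Hence $F_j$ identifies $\rho$ whenever $\pi_j\ne0$.

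## Appendix B. Proofs of Theorem 2 and Proposition 1

### Appendix B.1. Moment Bounds

We have $\|W\|\le\|G\|\le K$, $\|R\|\le1+K$ and $\|M\|\le K^2$. Let $L_S$ be the submatrix of $L$ with rows in $S$. Since $G=WR$ and $M=WG$,

$$\|L_S\|_F^2\le Cn/k\qquad\text{for }L\in\{W,G,M\}. \tag{B1}$$

Since $M=WRW$, the Cauchy–Schwarz inequality gives

$$\kappa\le\|R\|\{\tau(WW^T)\tau(W^TW)\}^{1/2}\le C/k,\qquad \eta\le\|G\|.$$

Together with (2), (A1) and (A3), this yields

$$c\le kv\le C,\qquad kA\ge K^{-2},\qquad kB\le C. \tag{B2}$$

Call the columns of $WX$ and $Z$ *lagged*. All population inner products of columns are bounded, and those involving a lagged column are $O(1/k)$. For two lagged columns this follows from (B1). The mixed products are

$$\langle X,WX\rangle=0,\qquad \langle X,Z\rangle=\kappa\Sigma\pi,\qquad \langle WX,Y\rangle=w\Sigma b_Y,$$

$$\langle Y,Z\rangle=\rho\langle Z,Z\rangle+\beta^T\langle X,Z\rangle+\delta^T\langle WX,Z\rangle+\sigma^2g.$$

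Let $\Delta$ be the largest absolute difference between a sample inner product of two columns and its expectation, where the difference is multiplied by $k$ if at least one column is lagged.

**Lemma 1.** *$E\Delta^2\le Cu^2$.*

*Proof.* Suppose that the pairs $(\xi_i,\xi_i')$ are independent and centered, with bounded fourth moments. Expanding the diagonal and off-diagonal parts gives

$$\operatorname{Var}(\xi^TQ\xi')\le C\|Q\|_F^2. \tag{B3}$$

By (2), each sample inner product is a bounded linear combination of boundedly many terms $n^{-1}\xi^TL_S^TL'_S\xi'$. Here $\xi,\xi'$ are columns of $X$ or $\varepsilon$, and $L,L'\in\{I,R,W,G,M\}$.

We have $\|L_S^TL'_S\|_F\le\|L\|\,\|L'_S\|_F$. The variance is thus at most $C/n$. If one column is lagged, (B1) improves this to $C/(nk)$. Multiplication by $k^2$ gives $Ck/n$. ∎

**Lemma 2.** *There is $c_1>0$ such that, when $\Delta\le c_1$, the sample regressions exist, $\hat s_{VV}>0$, and*

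$$|\hat a_Y-a_Y|+|\hat b_Y-b_Y|+|\hat b_Z-b_Z|+|\hat s_{UU}-s_{UU}|\le C\Delta,$$

$$|\hat a_Z-a_Z|+|\hat s_{UV}-s_{UV}|+|\hat s_{VV}-s_{VV}|\le C\Delta/k.$$

*Proof.* Write $\Gamma$ and $\hat\Gamma$ for the population and sample Gram matrices. Multiply the normal equations belonging to $WX$ by $k$. The population matrix becomes $\operatorname{diag}(\Sigma,kw\Sigma)$, whose inverse is bounded. The right sides are bounded, and all sampling errors are $O(\Delta)$. For small $c_1$, all regression coefficients therefore have error $O(\Delta)$.

The equations belonging to $X$ then give

$$\hat\Gamma_{XX}(\hat a_Z-a_Z)=(\hat\Gamma_{XZ}-\Gamma_{XZ})-(\hat\Gamma_{XX}-\Gamma_{XX})a_Z-\hat\Gamma_{X,WX}\hat b_Z=O(\Delta/k).$$

Finally,

$$\hat s_{UV}=\hat\Gamma_{YZ}-\hat a_Y^T\hat\Gamma_{XZ}-\hat b_Y^T\hat\Gamma_{WX,Z}.$$

Each Gram entry here has size $O(1/k)$ and error $O(\Delta/k)$, which proves the bound for $\hat s_{UV}$. The corresponding formulas give the bounds for $\hat s_{VV}$ and $\hat s_{UU}$. Positivity of $\hat s_{VV}$ follows from (B2). ∎

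### Appendix B.2. Proof of Theorem 2

We prove the deterministic inequality

$$|\hat\rho-\rho|\le C\{\Delta+\rho\min(1,\Delta/|\pi|)\}. \tag{B4}$$

It is trivial if $\Delta>c_1$, so assume $\Delta\le c_1$.

By (B2), $s_{UV}/s_{VV}=\rho+\sigma^2\rho\kappa/v$ lies in $[\rho,C\rho]$. Lemma 2 gives

$$\rho-C\Delta\le\hat\rho_{LS}\le C(\rho+\Delta). \tag{B5}$$

Let $c_2>0$ be a small constant, chosen below. If $\Delta\ge c_2|\pi|$, then (B4) follows from $0\le\hat\rho\le\hat\rho_{LS}$ and (B5).

Now suppose that $\Delta<c_2|\pi|$. For $r\in[0,1]$ and $d=r-\rho$, Appendix A shows that

$$|r\beta(r)+\delta(r)|\le C|\pi|,\qquad |s_1(r)|\le C(\rho+|d|)/k,\qquad |s_2(r)|\le C.$$

Also $|a_Z|\le C/k$ and $r\le\rho+|d|$. Applying Lemma 2 to the two products in (4), we obtain

$$k|\hat F(r)-F(r)|\le C\Delta(\rho+|d|+|\pi|+\Delta).$$

For small $c_2$, we have $\hat b_Y^T\pi\ge|\pi|^2/2$ and $|\hat b_Y|\le C|\pi|$. Hence

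$$\frac{k\hat q(r)}{\hat b_Y^T\pi}=-kAd+kBd^2+e(r),\qquad |e(r)|\le C_1\Delta\Big(1+\frac\rho{|\pi|}\Big)+C_1c_2|d|. \tag{B6}$$

Put $\alpha=K^{-2}$ and $D=4C_1\Delta(1+\rho/|\pi|)/\alpha$. Since $D\le Cc_2$, we can choose $c_2$ so that $C_1c_2\le\alpha/4$ and $kBD\le\alpha/2$. Then

$$|e(r)|\le\alpha(D+|d|)/4.$$

By (B2) and (B6), $\hat q(r)>0$ for $0\le r<\rho-D$, and $\hat q(\rho+D)\le0$ if $\rho+D\le1$. Definition (5) now implies

$$\min(\rho-D,\hat\rho_{LS})\le\hat\rho\le\rho+D.$$

With (B5), this proves (B4).

Take $L^2$ norms in (B4) and apply Lemma 1 to obtain the bound for $\hat\rho$. The event $\{\Delta\le c_1\}$ has probability at least $1-Cu^2$. On it, Lemma 2 and (A2) give

$$|\hat\beta-\beta|+|\hat\delta-\delta|\le C(\Delta+|\hat\rho-\rho|).\qquad ∎$$

### Appendix B.3. Proof of Proposition 1

Constants in this proof may depend on the fixed quantities in the proposition. The function $\psi=\phi'_{\gamma_0}$ is bounded and Lipschitz, and $\phi'_{\gamma_n}\to\psi$ uniformly in probability. By Lemma 1, the sample second moments of the columns are bounded with probability tending to one. Uniformly in a ball of radius $t$ around $\theta$,

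$$\frac{\partial\mathcal L}{\partial r}=-\frac1n\sum_{i\in S}\psi(\varepsilon_i)Z_i+O(t)+o_P(1).$$

Split $\psi(\varepsilon_i)$ into its mean and its centered part. The sample mean of $Z$ has mean zero and variance $O(1/n)$. By (B3), the centered part contributes $gE\{\varepsilon_1\psi(\varepsilon_1)\}+o_P(1)$.

Now $E\{\varepsilon_1\psi(\varepsilon_1)\}>0$, and $g\ge\rho\tau(W^2)$ is bounded away from zero. For a small fixed $t$, the derivative is therefore negative throughout the ball with probability tending to one. Since $r$ is not penalized and $0<\rho<1$, a sufficiently small ball contains no local minimizer. ∎

**Centering.** In the mean-zero model, every sample mean of a column is a sum of independent centered terms with total squared coefficients $O(1/n)$. Its fourth moment is $O(n^{-2})$. Centering thus changes each sample inner product by $O(1/n)$ in $L^2$, and changes $\Delta$ by $O(u^2)$. Lemma 1 remains true for $k\le n$. The proofs of Theorems 2 and 3 use randomness only through that lemma.

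## Appendix C. Proof of Theorem 3

Put $\mu=\sqrt{\lambda u}\le1$. For a small constant $c_3\le c_1$, the event $\Delta\le c_3\mu$ has probability at least $1-Cu/\lambda$, by Lemma 1. Work on this event and put $d=\hat r-\rho$. By Lemma 2 and (A2),

$$\hat\beta_j(\hat r)=\beta_j-d\kappa\pi_j+O(\mu),\qquad \hat\delta_j(\hat r)=\delta_j-d\beta_j-d\eta\pi_j+O(\mu). \tag{C1}$$

**Case 1: $|\hat b_Y|>\mu$.** By (7), $|\pi|\ge c\mu$. By (B4), $|d|\le C\Delta(1+\rho/|\pi|)$, so $|d||\pi|\le C\mu$. Since $\rho\beta_j=\pi_j-\delta_j$,

$$|d\beta_j|\le C\Delta+\frac{C\Delta}{|\pi|}(|\pi|+|\delta_j|)\le C\mu+\frac{|\delta_j|}2$$

when $c_3$ is small. Thus

$$|\hat\beta_j(\hat r)-\beta_j|\le C\mu,\qquad |\hat\delta_j(\hat r)-\delta_j|\le C\mu+|\delta_j|/2.$$

**Case 2: $|\hat b_Y|\le\mu$.** By (7), $|\pi|\le C\mu$. By (B5), $\hat r=\chi\rho+O(\mu)$ for some $\chi\in[1,C]$. Substituting $\rho\beta_j=\pi_j-\delta_j$ in (C1) gives

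$$\hat\beta_j(\hat r)=\beta_j+O(\mu),\qquad \hat\delta_j(\hat r)=\chi\delta_j+O(\mu).$$

In both cases, the estimate of a zero coefficient has absolute value at most $C\mu$. The estimate of a nonzero coefficient has absolute value at least $3\lambda/2-C\mu$. If $\lambda/u$ exceeds a sufficiently large constant, then $C\mu<\lambda/2$ and selection is exact. Otherwise the claimed probability bound is trivial after enlarging $C$. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 1

We use two standard facts about the Kullback–Leibler divergence.

- If two laws have divergence at most $1/8$, every test between them has maximal error probability at least $3/8$. Every estimator of a real parameter has maximal absolute risk at least $3/8$ of the parameter gap. This is Le Cam's bound combined with Pinsker's inequality [19].
- If covariance matrices $\Gamma,\Gamma'$ have eigenvalues in $[c,C]$, the divergence between the corresponding centered Gaussian laws is at most $C\|\Gamma-\Gamma'\|_F^2$.

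### Appendix D.1. A Family of Networks

Let $P$ be an $\ell\times\ell$ stochastic circulant matrix with zero diagonal, and let $J_k$ be the $k\times k$ matrix of ones. Take $W$ block diagonal, with blocks $P\otimes(J_k/k)$. This matrix is doubly stochastic, and all sites are equivalent under its symmetries.

Take Gaussian data with $\Sigma=I$, $\beta=0$ and $\delta=(\pi,0,\dots,0)^T$, where $\pi$ is now a nonnegative scalar. The last $p-1$ covariates and their lags are independent of the other columns. Their row law depends only on $w$, which will be the same in each pair of models. We omit them.

Put $h=1/k$, $H=P(I-\rho P)^{-1}$ and $\widetilde M=PH$. With $\operatorname{tr}_\ell=\ell^{-1}\operatorname{tr}$, define

$$m_1=\operatorname{tr}_\ell PP^T,\quad m_2=\operatorname{tr}_\ell\widetilde M,\quad m_3=\operatorname{tr}_\ell\widetilde MP^T,\quad m_4=\operatorname{tr}_\ell\widetilde M\widetilde M^T,$$

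$$m_5=\operatorname{tr}_\ell HH^T=m_1+2\rho m_3+\rho^2m_4.$$

All our examples have $1/8\le m_1\le1$, $\rho\le1/2$, $\pi\le1$ and $\sigma^2$ close to one. They satisfy Assumptions 1–4.

Since $J_k/k$ is a projection with diagonal entries $h$, formula (2) gives the following row covariances. First,

$$EX_i^2=1,\qquad EX_i(WX)_i=0,\qquad E(WX)_i^2=hm_1.$$

Next,

$$EX_iY_i=h\pi\rho m_2,\qquad EX_iZ_i=h\pi m_2,\qquad E(WX)_iY_i=h\pi(m_1+\rho m_3). \tag{D1}$$

The remaining four are

$$\begin{aligned}
E_1&:=kE(WX)_iZ_i=\pi m_3,\\
E_2&:=kEZ_i^2=\sigma^2m_5+\pi^2m_4,\\
E_3&:=kEY_iZ_i=\rho E_2+\pi^2m_3+\rho\sigma^2m_2,\\
E_4&:=EY_i^2=\sigma^2+h\{2\rho^2\sigma^2m_2+(\pi^2+\rho^2\sigma^2)m_5\}.
\end{aligned} \tag{D2}$$

The covariance of the scaled row $(X_i,\sqrt k(WX)_i,\sqrt kZ_i,Y_i)$ has eigenvalues in $[c,C]$. To see this, consider $(X_i,\sqrt k(WX)_i,\sqrt kV_i,\varepsilon_i)$. Its covariance is bounded and block diagonal, with blocks $1$, $m_1$ and a $2\times2$ block. By (A1), the last block has determinant

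$$\sigma^2k(v-\sigma^2g^2)\ge\sigma^4m_1.$$

The scaled row is obtained from this vector by a unit triangular map with bounded entries.

### Appendix D.2. Two Models with Close Row Laws

**Lemma 3.** *There is $c_0\in(0,1/4]$ with the following property. Let $k\ge1$ and $0\le t\le c_0$, and suppose that either*

*(a) $0<r_*\le c_0$, $0\le\pi_*\le r_*$, $\rho=r_*$ and $\rho'=r_*(1+t)$; or*

*(b) $0\le\pi_*\le c_0$, $\rho=1/4$ and $\rho'=1/4+t$.*

*Then there are two models of the above form, with the same $\ell$, the given $\rho,\rho'$, and with $\pi=\pi_*$ and $\pi'\in[\pi_*/2,2\pi_*]$, whose row laws have divergence at most $Ct^2\pi_*^2/k$. Their nonzero weights have order $1/k$. In case (b), both weight matrices are symmetric.*

*Proof.* It suffices to match $m_1,E_1,E_2,E_3,E_4$ exactly, while changing $P$ by $O(t)$ and $\pi$ by $O(t\pi_*)$. Only the covariances (D1) then differ, each by $O(ht\pi_*)$. Each of them involves at most one lagged column. The scaled covariances therefore differ by $O(\sqrt h\,t\pi_*)$, which gives the divergence bound.

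*Case (a).* Take $\ell=14$. Let $P$ have weights $x_1,x_2,x_3,x_4$ at offsets $1,2,7,10$. Among these offsets, only $7+7$ equals zero modulo $14$, and only $1+1$ equals another offset. Hence, at $\rho=0$,

$$m_1=|x|^2,\qquad m_2=x_3^2,\qquad m_3=x_1^2x_2.$$

Let $x^*=(1,1,1,2)/5$. The map $x\mapsto(\sum_jx_j,m_1,m_2,m_3)$ has an invertible derivative at $x^*$. Indeed, a kernel vector satisfies

$$\dot x_3=0,\qquad \dot x_1+\dot x_2+\dot x_4=0,\qquad \dot x_1+\dot x_2+2\dot x_4=0,\qquad 2\dot x_1+\dot x_2=0,$$

so it is zero.

Put $\omega=\pi_*/r_*\in[0,1]$ and parametrize the models by

$$\rho=r_*(1+t),\qquad \pi=r_*\omega y,\qquad \sigma^2=1+r_*^2z.$$

Using the formulas (D2), define

$$\Phi(x,y,z)=\Big(\sum_jx_j,\ m_1,\ ym_3,\ \frac{E_2-m_1}{r_*},\ \frac{E_3}{r_*},\ \frac{E_4-1}{r_*^2}\Big).$$

The divisions cancel, so $\Phi$ is smooth in all variables and parameters, including at $r_*=0$. At $r_*=t=0$, it equals

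$$\Big(\sum_jx_j,\ m_1,\ ym_3,\ 2m_3,\ m_1+m_2,\ z+h\{2m_2+(1+\omega^2y^2)m_1\}\Big).$$

Its derivative in $(x,y,z)$ at $(x^*,1,0)$ is invertible for every $(\omega,h)\in[0,1]^2$. The first, second, fourth and fifth coordinates determine $\dot x$. The third then determines $\dot y$, because $m_3>0$, and the sixth determines $\dot z$.

By compactness, the inverse function theorem applies uniformly for $(\omega,h)\in[0,1]^2$ and small $r_*,t$. Changing the parameter from $0$ to $t$ changes $\Phi(x^*,1,0)$ by $O(t)$. Hence there is a point within $O(t)$ of $(x^*,1,0)$ at which $\Phi$ recovers its original value.

This point defines the second model. Its weights are positive and sum to one, and it matches $m_1,E_1,\dots,E_4$ as required.

*Case (b).* Take $\ell=9$. Symmetric circulant matrices with row sums one are parametrized by four real numbers $\nu_1,\dots,\nu_4$. Their eigenvalues are $1$ and these numbers, each repeated twice. The choice $\nu_j=-1/8$ gives $(J_9-I)/8$.

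Choose distinct $\nu_j^*$ close to $-1/8$, with the same sum. The resulting matrix has zero diagonal and positive off-diagonal entries. In particular, $m_3\ge\operatorname{tr}_\ell P^3>0$.

Put $\rho=1/4+t$ and $\pi=\pi_*y$, and consider

$$\Psi(\nu,y,\sigma^2)=(\operatorname{tr}_\ell P,\ m_1,\ ym_3,\ E_2,\ E_3,\ E_4).$$

We claim that its derivative at $(\nu^*,1,1)$ is invertible when $t=\pi_*=0$, for every $h\in[0,1]$.

Along a kernel vector, the last three coordinates force the derivatives of $\sigma^2m_5$, $\sigma^2m_2$ and $\sigma^2$ to vanish, in that order. Since $\operatorname{tr}_\ell H=\operatorname{tr}_\ell P+\rho m_2$, the traces of $P,P^2,H,H^2$ then all have zero derivative. Thus $\sum_j\dot\nu_jf(\nu_j^*)=0$ for

$$f(\nu)=1,\quad \nu,\quad (1-\rho\nu)^{-2},\quad \nu(1-\rho\nu)^{-3}.$$

These functions span the powers $\zeta^0,\zeta^1,\zeta^{-2},\zeta^{-3}$ of $\zeta=1-\rho\nu>0$. By Descartes' rule of signs, a nonzero combination of these powers has at most three positive zeros. The four $\nu_j^*$ are distinct, so $\dot\nu=0$. The third coordinate then gives $\dot y=0$, proving the claim.

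The uniform inverse function argument from case (a) now applies for small $t$ and $\pi_*$. It preserves $\operatorname{tr}P=0$, and hence the zero diagonal of the circulant matrix. ∎

### Appendix D.3. Completion of the Proofs

The upper bound in Theorem 4(i) follows from Theorem 2.

**The term $u$, and part (ii).** Take $P=(J_9-I)/8$, $\sigma=1$ and $\lceil n/(9k)\rceil$ blocks. Let $S$ be any $n$ sites. Give the statistician $W$ and all of $X$ and $Y$.

Each block consists of nine cells of $k$ sites. The deviations of $X$ and $Y$ from their cell means have a law free of $(\rho,\pi)$ and are independent of those means. The cell means, multiplied by $\sqrt k$, follow a Gaussian SDM on nine sites with the fixed matrix $P$. There are at most $2/u^2$ blocks, so the total divergence between two parameter values is at most

$$C\{(\rho-\rho')^2+(\pi-\pi')^2\}/u^2.$$

Taking $\pi=\pi'=1$, $\rho=0$ and $\rho'=cu$ gives the lower bound $cu$, with $c$ reduced if necessary. Taking $\rho=\rho'=0$, $\pi=0$ and $\pi'=cu$ proves part (ii).

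**The second term.** Put $r_*=\min(\bar\rho/2,c_0)$, so that $r_*\ge c\bar\rho$. If $2\pi_0>r_*$, then $\bar\rho u/\pi_0\le Cu$, and the preceding bound suffices.

Otherwise apply Lemma 3(a) with

$$\pi_*=2\pi_0,\qquad t=c\min(1,u/\pi_0).$$

Use $n$ blocks and list one site from each. Both models belong to $\mathcal M(\bar\rho,\pi_0)$, and the listed rows are independent. The total divergence is at most $Cnt^2\pi_0^2/k\le1/8$ for small $c$. The gap between $\rho$ and $\rho'$ is $r_*t$, so the minimax risk is at least

$$c\bar\rho\min(1,u/\pi_0).$$

For $\bar\rho=1/2$, use Lemma 3(b) in the same way when $2\pi_0\le c_0$. When $2\pi_0>c_0$, the bound $cu$ suffices. All these matrices are symmetric. This completes the proof of Theorem 4. ∎

**Proof of Corollary 1.** Apply Lemma 3(b) with $\pi_*=0$ and $t=c_0$. The two row laws coincide, while $\rho\ne\rho'$.

For a given $\beta$, replace $(Y,Z)$ by $(Y+X\beta,Z+WX\beta)$ in both models. This is the same transformation of a row in each model. It produces the coefficients $\delta=-\rho\beta$ and $\delta'=-\rho'\beta$.

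Finally, the blocks are i.i.d. and every row has the common law. The law of large numbers, applied to block averages, proves the assertion for complete tables. ∎
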